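# Universal Off-Policy Forecasting under Unknown Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy is evaluated on data from the past and deployed in the future, and the two often differ. The universal off-policy estimator (UnO) can forecast the distribution of returns, but it must be given a basis for the way that distribution changes, and its forecast bounds are approximate. We give a confidence band for the future return distribution that needs no basis and has guaranteed coverage. The change may combine polynomial drifts, seasonal cycles, and decaying transients of total order $d$, with unknown and arbitrarily close frequencies. From $L$ episodes whose importance ratios have second moment $V$, the band has width $O(d\sqrt{V\log L/L})$ up to $L/d^2$ episodes ahead, and it is computed by convex programming. We prove a matching lower bound. The same method determines the minimax rate for the classical problem of predicting a noisy sum of $d$ unknown sinusoids, where earlier results give $d^{3/2}$ in place of $d$.

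## 1 Introduction

Off-policy evaluation is used to decide whether a new policy $\pi$ is safe to deploy. Chandak et al. [1] showed that this decision need not rest on the expected return alone. Their method, UnO, builds one confidence band for the cumulative distribution function (CDF) of returns, and from it obtains simultaneous bounds on the mean, variance, quantiles, CVaR, and any other parameter.

In recommendation, tutoring, and healthcare, however, the environment drifts and follows cycles. The CDF that matters is then the one in a *future* episode, from which there are no samples. For this case UnO assumes that the CDF evolves in the span of $d$ *known* basis functions, and it replaces guaranteed coverage by a bootstrap approximation. The basis is a demanding input: after $L$ episodes, an error of order $1/L$ in one frequency can put a seasonal forecast out of phase.

We therefore ask: *Can every parameter of a policy's future return be bounded with guaranteed coverage when the form of the change is unknown, and how much additional data does this require?*

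**Prior Work:** Off-policy forecasts of the mean were studied in [2, 3], without finite-sample coverage. Finite-sample off-policy CDF bands concern a fixed distribution [1, 4, 5] or an average of past distributions [6, 7].

Recovering a scalar signal that obeys an unknown linear recurrence is a problem introduced by Nemirovski [8] and developed in [9–13]. Mean-square denoising is understood up to logarithms [13], but to our knowledge the optimal dependence on $d$ for prediction was not known. The best prediction error that we can extract from this literature is $d^{3/2}/\sqrt L$ times logarithms. Appendix A gives details and credits the ideas that we use.

**Contributions:**

**A.** For scalar trends of order $d$, we construct **(A.1)** a new prediction filter that is bounded and has a small Besov norm, and **(A.2)** a polynomial-time forecaster with error $O(d\sqrt{\log L/L})$ in unit noise. No separation of frequencies is assumed.

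**B.** For off-policy data, we obtain a band for the future CDF that **(B.1)** has guaranteed coverage without any bound on the importance ratios, **(B.2)** allows partial observability and adaptively chosen behavior policies, and **(B.3)** tolerates arbitrary bounded departures from the trend.

**C.** We show that **(C.1)** the width is minimax optimal up to an absolute constant for forecasts at most $L/d^2$ episodes ahead when $3\le d\le L^{0.49}$, **(C.2)** knowing the basis would save only a factor $\sqrt{\log L}$ in the worst case, and **(C.3)** the exponential growth of our bound at longer ranges is unavoidable.

**Limitations:** **(1)** Upper bounds on the order and on the departure from the trend must be supplied. **(2)** The sequence of environments may not react to the agent's actions. **(3)** As with any use of importance sampling, $V$ can be exponential in the episode length. **(4)** Our absolute constants are large, and we report no experiments.

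**Notation:** Episodes $i=1,\dots,L+\ell$ take place in a fixed, unknown sequence of partially observable Markov decision processes (POMDPs). We observe the first $L$ episodes and forecast the last. It is convenient to index episode $i$ by its *age* $t=L+\ell-i$. The target has age $0$, and the observed ages are $\mathcal J=\{\ell,\dots,L+\ell-1\}$.

Let $F_t$ be the CDF of the return of $\pi$ at age $t$. For $t\in\mathcal J$, let $G_t$ be the observed return and $\rho_t\ge0$ the importance ratio of the trajectory. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Assumption 1.** For every $t\in\mathcal J$ and measurable $f\ge0$, $\ \mathbb E[\rho_t f(G_t)\mid\text{earlier episodes}]=\int f\,dF_t$.

This is the importance sampling identity. It holds when action probabilities are logged and each behavior policy supports $\pi$, even if the behavior policies use unlogged observations [1].

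We call a real sequence $x_0,\dots,x_{L+\ell-1}$ a *trend of order $d$* if there is a real polynomial $p(z)=\sum_kp_kz^k$, of degree at most $d$ and with no zeros in the open unit disc, such that
$$\sum_kp_kx_{t+k}=0\qquad\text{for }0\le t\le L+\ell-1-\deg p .$$
In terms of the episode number, this covers every real sum $\sum_jc_j(i)w_j^{\,i}$ with $0<|w_j|\le1$ and polynomials $c_j$ satisfying $\sum_j(1+\deg c_j)\le d$.

**Assumption 2.** For every $\nu\in\mathbb R$ there is a trend $x^\nu$ of order $d$ such that $|F_t(\nu)-x_t^\nu|\le\epsilon$ for all $t\in\mathcal J\cup\{0\}$.

The polynomial $p$ is unknown and may depend on $\nu$. With $\epsilon=0$, Assumption 2 contains the smooth non-stationarity model of [1] for all Fourier and polynomial bases at once. With $d=1$, it contains their model of a bounded distribution shift.

The order can be large in simple environments, so the dependence on it matters. If every probability in a finite POMDP with horizon $T$ is a constant plus a sinusoid of one common frequency, then $F_t(\nu)$ is a trend whose order is in general proportional to $T$.

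Throughout, $L\ge\max\{260d^2,10\ell\}$ and $N=\lfloor L/2\rfloor$.

## 2 Idea Summary

We represent a linear filter by a polynomial $q(z)=\sum_tq_tz^t$ and write $\langle q,v\rangle=\sum_tq_tv_t$. If $x$ is a trend with polynomial $p$, then
$$\langle q,x\rangle=0\quad\text{for every multiple }q\text{ of }p\text{ with }\deg q\le L+\ell-1. \tag{1}$$
So a filter $\varphi$ that uses only observed ages predicts $x_0$ exactly when $p$ divides $1-\varphi$.

Since $p$ is unknown, we search a convex class for a filter $\varphi$ *whose own errors cannot be predicted* by any filter $\chi$ in the class. That is, we make $\langle\chi(1-\varphi),y\rangle$ small for all $\chi$, where $y$ is the data. This succeeds if the class has three properties:

1. It contains an exact predictor for every trend.
2. All of its members pass little noise.
3. Products of its members also pass little noise.

Two norms provide such a class. Let $m$ be normalized arc length on the unit circle $\mathbb T$. For $f$ analytic in the unit disc, put $M(f,r)=\int_{\mathbb T}|f(r\zeta)|\,dm(\zeta)$ and
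$$\|f\|_\infty=\sup_{|z|<1}|f(z)|,\qquad \|f\|_B=\int_0^1\frac{M(f',r)}{\sqrt{1-r}}\,dr .$$
The second is a Besov seminorm. The product rule gives
$$\|fg\|_B\le\|f\|_\infty\|g\|_B+\|g\|_\infty\|f\|_B, \tag{2}$$
which reduces the third property to the second. The second holds because $\|\cdot\|_B$ pairs with
$$\|v\|_*=\max_{k\ge1}\ \max_{\zeta\in\mathbb T}\ \frac1{\sqrt k}\Big|\sum_{t\in\mathcal J,\ t\le k}v_t\zeta^t\Big| ,$$
the largest normalized Fourier coefficient of $v$ over all recent windows. For white noise this is $O(\sqrt{\log L})$. Most of the work lies in the first property.

## 3 A Forecaster for Unknown Trends

We begin with the existence of the predictor. All proofs are in Appendix B.

**Theorem 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge\max\{130d^2,5\ell\}$ and
$$A=C_0\exp\big(C_0\,d\sqrt{\ell/N}\big).$$
For every real polynomial $p$ of degree at most $d$ with no zeros in the open unit disc, there is a real polynomial $\varphi(z)=\sum_{t=\ell}^N\varphi_tz^t$ such that $p$ divides $1-\varphi$ and
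$$\|\varphi\|_\infty\le A,\qquad\|\varphi\|_B\le\frac{Ad}{\sqrt N}. \tag{3}$$

Let $\mathcal K$ be the set of real polynomials $\sum_{t=\ell}^N\varphi_tz^t$ that satisfy (3). It is convex, compact, and symmetric, and it does not depend on $p$. Given data $(y_t)_{t\in\mathcal J}$, we forecast by
$$\hat\varphi\in\arg\min_{\varphi\in\mathcal K}\ \max_{\chi\in\mathcal K}\ \langle\chi(1-\varphi),y\rangle,\qquad \hat x(y)=\langle\hat\varphi,y\rangle. \tag{4}$$
Only observed ages appear in (4), because $2N\le L$. The guarantee for this forecaster is deterministic.

**Theorem 2.** Suppose that $y_t=x_t+\xi_t+e_t$ for $t\in\mathcal J$, where $x$ is a trend of order $d$ and $|e_t|\le\epsilon$. Then, for an absolute constant $C_1$,
$$|\hat x(y)-x_0|\le C_1A^2\Big(\frac{d\,\|\xi\|_*}{\sqrt L}+\sqrt d\,\epsilon\Big).$$
The same bound, with a larger constant, is attained by solving a second-order cone program of size polynomial in $L$.

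**Remark 1.** For independent Gaussian noise of variance $\sigma^2$, a union bound gives $\|\xi\|_*\le C\sigma\sqrt{\log(L/\delta)}$ with probability at least $1-\delta$. If $\ell\le L/d^2$ and $\epsilon=0$, the prediction error is therefore $O(\sigma d\sqrt{\log(L/\delta)/L})$.

**Remark 2.** Theorem 1 also yields an inequality for power sums. If $x_t=\sum_{j=1}^db_jz_j^t$ with arbitrary complex $b_j$ and $|z_j|\ge1$, then
$$\max_{1\le t\le520d^2}|x_t|\ge c\,|x_0|/\sqrt d .$$
To see this, take $p$ with zeros $z_j,\bar z_j$, together with $\ell=1$ and $N=520d^2$. Then $x_0=\langle\varphi,x\rangle$, and Lemma 1(iii) in Appendix B gives $\sum_t|\varphi_t|\le C\sqrt d$. Halász's inequality [14] gives $1/d$ in place of $1/\sqrt d$.

## 4 High-Confidence Bounds for Future Returns

We apply (4) to importance-weighted indicators at every threshold $\nu$. Recent episodes have the most influence on a forecast, so we clip their ratios most strongly.

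Fix $\delta\in(0,1)$ and a tuning parameter $\tau>0$ before seeing the data, and let $\Lambda=\log(64L^3/\delta)$. Split $\mathcal J$ into the nonempty blocks $B_j=\mathcal J\cap[2^j,2^{j+1})$. For $t\in B_j$, define
$$\theta_j=\tau2^{-j/2},\qquad\bar\rho_t=\min\{\rho_t,\,1/(4\theta_j)\},\qquad y_t(\nu)=\bar\rho_t\mathbb 1_{\{G_t\le\nu\}} .$$
Our forecast of the CDF is $\hat F(\nu)=\hat x(y(\nu))$. The vector $y(\nu)$ takes at most $L+1$ values, so at most $L+1$ convex programs are needed.

The half-width $w$ of the band is computed from the data:
$$\Delta_j=\sum_{t\in B_j}\big(1-\bar\rho_t+2\theta_j\bar\rho_t^2\big)+\frac\Lambda{\theta_j}+1,\qquad\hat\sigma=\max_j2^{-j/2}\Delta_j,$$
$$w=C_1A^2\Big(\frac{11\,d\,\hat\sigma}{\sqrt L}+\sqrt d\,\epsilon\Big)+\epsilon .$$

**Theorem 3.** Under Assumptions 1 and 2, for any $\tau>0$,
$$\Pr\Big(\forall\nu\in\mathbb R,\ \ \hat F(\nu)-w\le F_0(\nu)\le\hat F(\nu)+w\Big)\ge1-\delta .$$
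If in addition $\mathbb E[\rho_t^2\mid\text{earlier episodes}]\le V$ for all $t$ and $\tau=\sqrt{\Lambda/V}$, then with probability at least $1-\delta$,
$$w\le Ce^{Cd\sqrt{\ell/L}}\left(d\sqrt{\frac{V\log(L/\delta)}L}+\sqrt d\,\epsilon\right). \tag{5}$$

**Remark 3.** Coverage does not depend on $V$. A wrong guess for $V$ can widen the band, but it cannot invalidate it.

**Remark 4.** As in [1], let $\psi_-$ and $\psi_+$ be the infimum and supremum of a parameter $\psi$ over the CDFs inside the band. On the coverage event, $\psi_-\le\psi(F_0)\le\psi_+$ for all $\psi$ simultaneously. Replacing $\delta$ by $\delta/|\Pi|$ extends this to any finite set $\Pi$ of policies that satisfy the assumptions, so the band can also be used to select a policy for the future.

## 5 Tightness of the Bounds

Each factor in (5) reflects a real difficulty, even in problems with a single decision.

**Theorem 4.** Let $d\ge3$ and $V\ge1$. For each value of $\eta$ below and every estimator $\tilde F$, there is a two-action bandit problem that satisfies Assumptions 1 and 2, has $\rho_t\le V$, and on which
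$$\Pr\Big(\sup_\nu|\tilde F(\nu)-F_0(\nu)|\ge c\min\{1,\eta\}\Big)\ge\tfrac13 .$$

- **(a)** $\eta=d\sqrt{V\log(L/d^2)/L}$, with $\epsilon=0$.
- **(b)** $\eta=d\sqrt{V/L}$, with $\epsilon=0$, even if the trend is known to be a polynomial of degree less than $d$.
- **(c)** $\eta=e^{(d-1)\sqrt{\ell/L}}\sqrt{V/L}$, under the same conditions as (b).
- **(d)** $\eta=\epsilon\sqrt{d/\log L}$.

The midpoint of a band is an estimator, so these bounds also apply to the width of any valid band. Suppose that $\epsilon=0$, $\ell\le L/d^2$, and $3\le d\le L^{0.49}$. At a fixed confidence level such as $95\%$, Theorems 3 and 4(a) show that the minimax width is
$$\Theta\Big(\min\big\{1,\ d\sqrt{V\log L/L}\big\}\Big).$$
By (b), not knowing the basis costs only a logarithmic factor in the worst case. By (c), the exponent $d\sqrt{\ell/L}$ in (5) has the right order, although we do not determine its constant. By (d), the factor multiplying $\epsilon$ is optimal up to $\sqrt{\log L}$. The proof of (a) applies equally to Gaussian noise, so the rate in Remark 1 is also optimal in this range.

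## 6 Conclusion

Every parameter of a policy's future return can be bounded with guaranteed coverage without knowing which drifts and cycles are present. Accuracy $\alpha$ at short range requires about $Vd^2/\alpha^2$ episodes, up to a logarithm, which is what a known polynomial trend already requires. Reducing the constants to a practical size remains open, as does allowing the environment to react to the agent.

## References

1. Y. Chandak, S. Niekum, B. Castro da Silva, E. Learned-Miller, E. Brunskill, P. S. Thomas. Universal off-policy evaluation. *NeurIPS*, 2021.
2. P. S. Thomas, G. Theocharous, M. Ghavamzadeh, I. Durugkar, E. Brunskill. Predictive off-policy policy evaluation for nonstationary decision problems, with applications to digital marketing. *IAAI*, 2017.
3. Y. Chandak, S. Jordan, G. Theocharous, M. White, P. S. Thomas. Towards safe policy improvement for non-stationary MDPs. *NeurIPS*, 2020.
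4. A. Huang, L. Leqi, Z. C. Lipton, K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. *AISTATS*, 2022.
5. I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768.
6. P. Mineiro, S. R. Howard. Time-uniform confidence bands for the CDF under nonstationarity. *NeurIPS*, 2023.
7. B. Hultberg, D. Zachariah, A. H. Ribeiro. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.
8. A. Nemirovski. On nonparametric estimation of functions satisfying differential inequalities. *Advances in Soviet Mathematics* 12, 1992.
9. A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Applied and Computational Harmonic Analysis*, 2009.
10. A. Juditsky, A. Nemirovski. On detecting harmonic oscillations. *Bernoulli*, 2015.
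11. Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.
12. Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.
13. D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.
14. G. Halász. On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*, 1983.
15. A. Beurling, P. Malliavin. On the closure of characters and the zeros of entire functions. *Acta Mathematica*, 1967.
16. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré*, 2012.
17. O. Collier, L. Comminges, A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.
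18. A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## Appendix A: Extended Discussion on Related Work

Fitting a filter by convex programming, and analyzing it by commuting it with an ideal filter, is due to Nemirovski [8] and is central to [9–13]. The proof of Theorem 2 uses this device. Those works constrain Fourier norms of the filter on a single window. Our constraint acts on all time scales together.

The exponent $3/2$ quoted in the introduction arises as follows. The results of [13], followed by projection onto the nonconvex set of trends, give a fitted trend with Euclidean error about $\sqrt d$, up to logarithms. Endpoint inequalities [12, 14] convert Euclidean error into prediction error at a cost of about $d/\sqrt L$. Each step is tight on its own, but Theorem 2 shows that their combination is not.

The function $u$ in Part 1 of the proof of Theorem 1 is the complement of the projection-based two-sided filter of Ostrovskii [13]. The squared arc lengths in Part 2 are reminiscent of Beurling–Malliavin theory [15]. The product inequality (2) is classical. The one-sided exponential inequality in the proof of Theorem 3 is a standard argument, related to [5, 16]. The sparse mixture in Theorem 4(a) is the usual one for linear functionals [17]; see also [10].

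## Appendix B: Proofs for Theoretical Results

We use the following classical facts; see [18] for (F1) and (F3).

- **(F1)** $M(f,r)$ is nondecreasing in $r$. If $q$ is a polynomial of degree at most $k$ and $r\le1$, then $M(q,r)\ge r^kM(q,1)$, and the same holds for the maximum modulus. Bernstein's inequality $\|q'\|\le k\|q\|$ holds in both $L^1(\mathbb T)$ and $L^\infty(\mathbb T)$.
- **(F2)** Cauchy's estimates give $|f'(z)|\le\|f\|_\infty/(1-|z|)$. If $f$ is continuous on the closed disc, they also give $M(f',r)\le M(f,1)/(1-r)$.
- **(F3)** The de la Vallée Poussin mean $W_kf$ is a polynomial of degree less than $2k$ whose Taylor coefficients agree with those of $f$ up to order $k$. On each circle, $W_k$ is convolution with a kernel of $L^1$ norm at most $3$, and it commutes with $z\,d/dz$. If $f$ is analytic on the closed disc, Jackson's theorem gives $M(f-W_kf,1)\le CM(f',1)/k$.
- **(F4)** (Fejér–Riesz.) A nonzero, nonnegative trigonometric polynomial of degree $k$ equals $|q|^2$ on $\mathbb T$, for a polynomial $q$ of degree at most $k$ with $q(0)>0$ and no zeros in the open disc.

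Write $[f]_\eta=\int_0^{1-\eta}M(f',r)(1-r)^{-1/2}dr$. This truncated seminorm also satisfies (2).

**Lemma 1.** Let $q$ be a polynomial of degree at most $k$.

(i) For $0<\eta\le1/4$, $\ \|q\|_B\le4e^{4k\eta}[q]_\eta$.

(ii) For $v$ supported on $\mathcal J$, $\ |\langle q,v\rangle|\le2\|q\|_B\|v\|_*$.

(iii) If $q(0)=0$, then $\sum_t|q_t|\le Ck^{1/4}\big(\|q\|_\infty\|q\|_B\big)^{1/2}$.

*Proof.* (i) The range $r\ge1-\eta$ contributes at most $2\sqrt\eta\,M(q',1)$ to $\|q\|_B$. By (F1), the range $1-2\eta\le r\le1-\eta$ contributes at least $2(\sqrt2-1)\sqrt\eta\,e^{-4k\eta}M(q',1)$ to $[q]_\eta$. Comparing the two proves the claim.

(ii) Let $v(z)=\sum_tv_tz^t$. Summation by parts and Jensen's inequality give
$$|v(r\zeta)|\le\|v\|_*(1-r)\sum_{j\ge0}r^j\sqrt j\le\frac{\|v\|_*}{\sqrt{1-r}} .$$
The claim follows from the identity $\langle q,v\rangle=2\int_0^1\!\int_{\mathbb T}\zeta\,q'(r\zeta)\,v(r\bar\zeta)\,dm(\zeta)\,dr$, which is checked on monomials.

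(iii) Let $r=1-2^{-j-1}$. Monotonicity gives $M(q',r)\le\|q\|_B/(2\sqrt{1-r})$. Since $r^{t-1}\ge1/e$ for $t<2^{j+1}$, Parseval's identity and (F2) give
$$\sum_{2^j\le t<2^{j+1}}|q_t|^2\le C4^{-j}\int_{\mathbb T}|q'(r\zeta)|^2dm\le C2^{-j/2}\|q\|_\infty\|q\|_B .$$
By Cauchy–Schwarz, the sum of $|q_t|$ over this block is at most $C2^{j/4}(\|q\|_\infty\|q\|_B)^{1/2}$. Now sum over $2^j\le k$. ∎

### Proof of Theorem 1

Normalize $p(0)=1$. Let $n=\lfloor N/5\rfloor$, so that $n\ge\max\{26d^2,\ell,N/6\}$. We first find a multiple of $p$ whose modulus is close to one on most of the circle. Its phase can oscillate rapidly near the remaining arcs, so we damp it there. We then restore a finite degree and correct the first $\ell$ coefficients.

**Part 1 (A nearly unimodular multiple of $p$).** Let $pq_1,pq_2,\dots$ be an orthonormal basis, in $L^2(m)$, of the multiples of $p$ of degree less than $n$. It has at least $n-d$ elements. On $\mathbb T$, set $u=\frac1n\sum_i|pq_i|^2$.

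The squared moduli of any orthonormal basis of *all* polynomials of degree less than $n$ sum to $n$ on $\mathbb T$. Hence
$$0\le u\le1,\qquad\int(1-u)\,dm\le d/n. \tag{6}$$
Apply (F4) to $\frac1n\sum_i|q_i|^2$ and multiply the resulting factor by $p$. This gives a multiple $h$ of $p$ with degree less than $n$, no zeros in the open disc, $h(0)>0$, and $|h|^2=u$ on $\mathbb T$.

For a finite positive measure $\mu$ on $\mathbb T$, define
$$E_\mu(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\Big).$$
Directly from the definition,
$$\exp\Big(-\frac{2\mu(\mathbb T)}{1-|z|}\Big)\le|E_\mu(z)|\le1,\qquad|E_\mu'(z)|\le\int\frac{2\,d\mu(\zeta)}{|\zeta-z|^2}. \tag{7}$$
A polynomial without zeros in the open disc is an outer function. Therefore $h=E_\mu$ for the positive measure $d\mu=-\log|h|\,dm$.

**Part 2 (The mass of $\mu$).** By (6), the set $\{u<1/2\}$ is a finite union of open arcs of total length at most $4\pi d/n<1/2$. Let $I_1,\dots,I_K$ be those components whose lengths $\lambda_k$ are at least $1/(2n)$. Then $K\le8\pi d$. Let $\mu_k$ be the restriction of $\mu$ to $I_k$, and let $\mu_0$ be the remainder.

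Every point outside these arcs is within distance $1/(4n)$ of a point where $|h|\ge1/\sqrt2$. By Bernstein's inequality, $u\ge(1/\sqrt2-1/4)^2>1/5$ at such a point, and so $-\log|h|\le\frac52(1-u)$ there. Thus
$$\mu_0(\mathbb T)\le\frac{5d}{2n}. \tag{8}$$

Let $\zeta_k$ be an endpoint of $I_k$, so that $|h(\zeta_k)|=1/\sqrt2$, and let $r=1-\lambda_k$. Every zero $b$ of $h$ has $|b|\ge1$, and hence
$$|r\zeta_k-b|^2-r^2|\zeta_k-b|^2\ge(1-r)|b|\big((1+r)|b|-2r\big)\ge0 .$$
Multiplying over the zeros gives $|h(r\zeta_k)|\ge r^n/\sqrt2$. The Poisson kernel at $r\zeta_k$ is at least $1/(4\lambda_k)$ on $I_k$. Therefore
$$\frac{\mu(I_k)}{4\lambda_k}\le-\log|h(r\zeta_k)|\le2n\lambda_k+\tfrac12\log2\le3n\lambda_k .$$
With $a_k=2n\lambda_k^2$, we conclude that
$$a_k\ge\lambda_k,\qquad\mu(I_k)\le6a_k,\qquad\sum_k\sqrt{a_k}\le\frac{18d}{\sqrt n},\qquad\sum_ka_k\le\frac{324d^2}n. \tag{9}$$

**Part 3 (Damping).** Define
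$$D_k(z)=\frac{1-\bar\zeta_kz}{a_k+1-\bar\zeta_kz},\qquad D=\prod_kD_k,\qquad f=hD=E_{\mu_0}\prod_k\big(E_{\mu_k}D_k\big).$$
Fix $k$ and write $s=|z-\zeta_k|$. Since $1-\bar\zeta_kz$ has modulus $s$ and nonnegative real part, the denominator of $D_k$ has modulus at least $\max\{a_k,s\}$. With $\Omega(s)=\min\{1/s,\,a_k/s^2\}$, this gives
$$|D_k|\le\min\{1,s/a_k\},\qquad|D_k'|\le\Omega(s).$$

We next bound $|E_{\mu_k}'D_k|$ for $|z|\le1-1/n$.

- If $s\ge2\lambda_k$, then $z$ is at distance at least $s/2$ from $I_k$. By (7) and (9), $|E_{\mu_k}'|\le48a_k/s^2$. Hence $|E_{\mu_k}'D_k|\le48\,\Omega(s)$.
- If $s<2\lambda_k$, then (F2) gives $|E_{\mu_k}'|\le n$. Hence $|E_{\mu_k}'D_k|\le ns/a_k=s/(2\lambda_k^2)\le2/s\le4\,\Omega(s)$, where the last step uses $s\le2a_k$.

So $|(E_{\mu_k}D_k)'|\le49\,\Omega(s)$ whenever $|z|\le1-1/n$.

Under the measure $(1-r)^{-1/2}\,dr\,dm$, the set $\{z:|z-\zeta_k|\le s\}$ has mass at most $2s^{3/2}$. Summing over the shells $2^{j-1}a_k<s\le2^ja_k$ yields
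$$[E_{\mu_k}D_k]_{1/n}\le C\sqrt{a_k}\sum_{j\in\mathbb Z}2^{3j/2}\min\{2^{-j},4^{-j}\}\le C\sqrt{a_k}.$$
For the remaining factor, (7) gives $M(E_{\mu_0}',r)\le2\mu_0(\mathbb T)/(1-r^2)$. By (8), $[E_{\mu_0}]_{1/n}\le10d/\sqrt n$. All factors are bounded by one, so (2) and (9) give
$$\|f\|_\infty\le1,\qquad[f]_{1/n}\le Cd/\sqrt n. \tag{10}$$
Also, $1/|D_k(z)|\le1+a_k/(1-|z|)$. Together with (7)–(9), this shows that
$$\frac1{|f(z)|}\le\exp\Big(\frac{Cd^2}{n(1-|z|)}\Big). \tag{11}$$

**Part 4 (Finite degree).** Let $\tilde f=h\cdot W_nD$. This is a multiple of $p$ of degree at most $3n$, it has $\|\tilde f\|_\infty\le3$, and its Taylor coefficients agree with those of $f$ up to order $n$.

Since $M(D_k',1)=a_k/((1+a_k)^2-1)\le1/2$, we have $M(D',1)\le K/2\le4\pi d$. By (F3), $M(\tilde f-f,1)\le Cd/n$. By (F2), it follows that $[\tilde f-f]_{1/n}\le Cd/\sqrt n$. Combining this with (10) and Lemma 1(i) gives
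$$\|\tilde f\|_B\le Cd/\sqrt n. \tag{12}$$

**Part 5 (The first $\ell$ coefficients).** Let $g=W_\ell(1/f)$. Put $\eta=d/\sqrt{n\ell}$ and $\kappa=d\sqrt{\ell/n}$. Then $1/n\le\eta\le1/5$ and $\ell\eta=d^2/(n\eta)=\kappa$.

By (11), $|1/f|\le e^{C\kappa}$ on the disc $|z|\le1-\eta$. On this disc we also have $|(1/f)'|\le e^{C\kappa}|f'|$. By (F3) and (10),
$$\max_{|z|=1-\eta}|g(z)|\le3e^{C\kappa},\qquad[g]_\eta\le3e^{C\kappa}[f]_\eta\le Ce^{C\kappa}d/\sqrt n .$$
As $\deg g<2\ell$, (F1) and Lemma 1(i) extend these bounds to the whole disc:
$$\|g\|_\infty\le Ce^{C\kappa},\qquad\|g\|_B\le Ce^{C\kappa}d/\sqrt n. \tag{13}$$

Now $H=\tilde fg$ is a multiple of $p$ of degree at most $3n+2\ell\le N$, and $H=1+O(z^\ell)$. By (2), (12), and (13), $H$ also obeys the bounds in (13).

Because $p$ is real, replacing each coefficient of $H$ by its real part preserves all of these properties. The polynomial $\varphi=1-H$ then satisfies (3) for a sufficiently large $C_0$. ∎

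### Proof of Theorem 2

**Part 1 (Error bound).** Let $v=\xi+e$. Let $\mathcal K'$ consist of the real polynomials $q=\sum_{t=\ell}^{2N}q_tz^t$ with $\|q\|_\infty\le3A^2$ and $\|q\|_B\le3A^2d/\sqrt N$. By (2), $\mathcal K'$ contains $\mathcal K$ and every product $\chi(1-\varphi)$ with $\chi,\varphi\in\mathcal K$. Parts (ii) and (iii) of Lemma 1 give
$$\Gamma:=\max_{q\in\mathcal K'}|\langle q,v\rangle|\le CA^2\Big(\frac{d\|\xi\|_*}{\sqrt L}+\sqrt d\,\epsilon\Big).$$

Let $\varphi^*\in\mathcal K$ be the filter that Theorem 1 provides for the polynomial of $x$. By (1), for every $\chi\in\mathcal K$,
$$\langle\chi(1-\varphi^*),y\rangle=\langle\chi(1-\varphi^*),v\rangle\le\Gamma .$$
The optimality of $\hat\varphi$ and the symmetry of $\mathcal K$ then imply that $|\langle\varphi^*(1-\hat\varphi),y\rangle|\le\Gamma$.

Applying (1) to $(1-\varphi^*)(1-\hat\varphi)$ gives $x_0-\langle\hat\varphi,x\rangle=\langle\varphi^*(1-\hat\varphi),x\rangle$. Consequently,
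$$x_0-\hat x(y)=\langle\varphi^*(1-\hat\varphi),y\rangle-\langle\varphi^*(1-\hat\varphi),v\rangle-\langle\hat\varphi,v\rangle .$$
Each of the three terms is at most $\Gamma$ in absolute value.

**Part 2 (Computation).** Let $Z$ be the set of $16N$-th roots of unity. For polynomials of degree at most $N$, Bernstein's inequality shows that the maximum and the average of the modulus over $Z$ are within a factor two of those over $\mathbb T$. Splitting the integral over $r$ dyadically and using (F1), we see that $\|\varphi\|_\infty$ and $\|\varphi\|_B$ are within absolute constant factors of
$$\max_{\zeta\in Z}|\varphi(\zeta)|\qquad\text{and}\qquad\sum_{j=0}^{\lceil\log_2N\rceil}\frac{2^{-j/2}}{|Z|}\sum_{\zeta\in Z}\big|\varphi'\big((1-2^{-j})\zeta\big)\big| .$$
Suitable bounds on these two quantities define a symmetric set between $\mathcal K$ and $C\mathcal K$, described by $O(L\log L)$ second-order cone constraints. Part 1 applies to this set with larger constants.

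The inner problem in (4) is strictly feasible, so conic duality turns (4) into a single second-order cone program. An additive error in its objective adds the same amount to the forecast error. ∎

### Proof of Theorem 3

**Part 1 (Coverage).** Let $\xi_t(\nu)=y_t(\nu)-F_t(\nu)$. By Theorem 2 and Assumption 2, it suffices to show that $\sup_\nu\|\xi(\nu)\|_*\le11\hat\sigma$ with probability at least $1-\delta$.

Group the thresholds by the value of $\lfloor\sum_{t\in\mathcal J}F_t(\nu)\rfloor$. This gives at most $L+1$ nonrandom groups. For a given group, let $S^-$ and $S^+$ be the intersection and the union of its half-lines $(-\infty,\nu]$. The measure $\sum_{t\in\mathcal J}dF_t$ assigns mass at most one to $S^+\setminus S^-$.

Fix a group, a block $B_j$, and numbers $c_t\in[-1,1]$. Let $f_t=1+c_t\mathbb 1_{S^+}$ if $c_t\ge0$, and $f_t=1+c_t\mathbb 1_{S^-}$ otherwise. Then $0\le f_t\le2$, and for every $\nu$ in the group,
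$$f_t(G_t)\ge1+c_t\mathbb 1_{\{G_t\le\nu\}},\qquad\sum_{t\in B_j}\int f_t\,dF_t\le\sum_{t\in B_j}\big(1+c_tF_t(\nu)\big)+1. \tag{14}$$

Applying Assumption 1 in chronological order gives
$$\mathbb E\prod_{t\in B_j}\big(1+\theta_j\bar\rho_tf_t(G_t)\big)\exp\Big(-\theta_j\int f_t\,dF_t\Big)\le1 .$$
By Markov's inequality, the logarithm of this product is at most $\Lambda$ with probability at least $1-e^{-\Lambda}$. Using $\log(1+a)\ge a-a^2/2$ for $a\ge0$, together with (14), we obtain on this event
$$\sum_{t\in B_j}c_t\,\xi_t(\nu)\le\Delta_j\qquad\text{for every }\nu\text{ in the group}. \tag{15}$$

Take a union bound over the groups, the blocks, and the coefficients $c_t=\operatorname{Re}(\omega\zeta^t)\mathbb 1_{\{t\le k\}}$, where $\omega^4=1$, $\zeta^{8L}=1$, and $k\in B_j$. There are at most $32L^2(L+1)\le64L^3$ events, so (15) holds for all of them with probability at least $1-\delta$.

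In that case, every partial block sum $\sum_{t\in B_j,\,t\le k}\xi_t(\nu)\zeta^t$ has modulus at most $\sqrt2\,\Delta_j$ at the $8L$-th roots of unity. Up to a power of $\zeta$, this sum is a polynomial of degree less than $L$. By Bernstein's inequality, its modulus is at most $\sqrt2\,\Delta_j/(1-\pi/8)\le3\Delta_j$ on all of $\mathbb T$. Adding the blocks gives, for all $k$, $\zeta$, and $\nu$,
$$\Big|\sum_{t\in\mathcal J,\,t\le k}\xi_t(\nu)\zeta^t\Big|\le3\hat\sigma\sum_{2^j\le k}2^{j/2}\le11\hat\sigma\sqrt k .$$

**Part 2 (Width).** For $t\in B_j$, let $X_t=\bar\rho_t-2\theta_j\bar\rho_t^2$. The function $a-2\theta_ja^2$ is maximized at the clipping level. Hence $0\le X_t\le\rho_t$ and $X_t\ge\rho_t-2\theta_j\rho_t^2$.

Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, we find that, conditionally on earlier episodes,
$$\mathbb E\,e^{-\theta_jX_t}\le\exp\big(-\theta_j+\tfrac52\theta_j^2V\big).$$
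Markov's inequality and a union bound over the blocks show that, with probability at least $1-\delta$,
$$\sum_{t\in B_j}(1-X_t)\le\tfrac52\theta_jV2^j+\Lambda/\theta_j\qquad\text{for all }j.$$
On this event, $\hat\sigma\le\frac52\tau V+2\Lambda/\tau+1$. For $\tau=\sqrt{\Lambda/V}$ this is at most $6\sqrt{V\Lambda}$, which gives (5). ∎

### Proof of Theorem 4

Let $\pi$ always take the first action, and let the behavior policy take it with probability $1/V$. At age $t$, the first action returns $0$ with probability $\frac12+g_t$ and returns $1$ otherwise, where $|g_t|\le\frac12$. The second action always returns $0$. Thus $F_t(\nu)=\frac12+g_t$ for $0\le\nu<1$, and $F_t(\nu)$ is constant in $t$ for every other $\nu$.

We compare $g\equiv0$ with a possibly random alternative $g$ whose value $g_0$ is fixed. If $g'$ is an independent copy of $g$, the chi-squared divergence between the two laws of the data is
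$$\mathbb E\prod_{t\in\mathcal J}\Big(1+\frac{4g_tg_t'}V\Big)-1\le\mathbb E\exp\Big(\frac4V\sum_{t\in\mathcal J}g_tg_t'\Big)-1. \tag{16}$$
When (16) is at most $1/4$, the total variation distance is at most $1/4$. Every estimator then has error at least $g_0/2$, with probability at least $3/8$, on some instance. It remains to choose $g$. Let $s=\lfloor(d-1)/2\rfloor\ge d/4$.

**Part (a).** Divide $\{1,\dots,sQ\}$ into $s$ groups of size $Q=\lfloor(L-1)/(2s)\rfloor$, and note that $Q/s\ge L/d^2$. Draw $k_j$ uniformly from group $j$, independently over $j$. Set
$$g_t=a\sum_{j=1}^s\cos(2\pi k_jt/L),\qquad a=\min\Big\{\frac1{2s},\ \frac12\sqrt{\frac{V\log(L/d^2)}L}\Big\}.$$
Then $\frac12+g$ is a trend of order $2s+1\le d$, and $g_0=sa$. By orthogonality, $\sum_{t\in\mathcal J}g_tg_t'=\frac12a^2L\cdot\#\{j:k_j=k_j'\}$. So (16) is at most
$$\Big(1+\frac{\sqrt{L/d^2}}Q\Big)^s-1\le e^{d/\sqrt L}-1<\tfrac14 .$$

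**Part (b).** Let $T_d$ be the Chebyshev polynomial of degree $d$, let $L'=L+\ell\le1.1L$, and put
$$P(t)=\frac{L'\big(1-T_d(1-2t/L')\big)}{2d^2t}.$$
This is a polynomial of degree $d-1$ with $P(0)=1$. The substitution $t/L'=\sin^2\vartheta$ gives $P=\sin^2(d\vartheta)/(d^2\sin^2\vartheta)$. Hence $0\le P(t)\le\min\{1,L'/(d^2t)\}$ on $[0,L']$, and $\sum_{t\in\mathcal J}P(t)^2\le2L'/d^2$.

Take $g_t=aP(t)$ with $a=\min\{\frac12,\frac d8\sqrt{V/L}\}$. Then $g_0=a$, and (16) is at most $e^{0.14}-1<\frac14$.

**Part (c).** Take $g_t=aT_{d-1}\big(1-2(t-\ell)/L\big)$. Then $|g_t|\le a$ on $\mathcal J$, and $|g_t|\le g_0$ at every age. Moreover,
$$g_0\ge\frac a2\big(1+2\sqrt{\ell/L}\big)^{d-1}\ge\frac a2e^{(d-1)\sqrt{\ell/L}} .$$
Let $a$ be the largest number not exceeding $\frac15\sqrt{V/L}$ for which $g_0\le\frac12$. Then (16) is at most $e^{0.16}-1<\frac14$.

**Part (d).** Draw $\omega_1,\dots,\omega_s$ independently and uniformly from $[0,2\pi]$. By Hoeffding's inequality and a union bound, some realization satisfies
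$$\Big|\sum_j\cos(\omega_jt)\Big|\le\sqrt{2s\log(4L)}\qquad\text{for all }t\in\mathcal J .$$
Let $a=\min\{1/(2s),\ \epsilon/\sqrt{2s\log(4L)}\}$. Set $g_0=sa$, and $g_t=0$ for $t\ge1$. On $\mathcal J\cup\{0\}$, the sequence $\frac12+g_t$ is within $\epsilon$ of the trend $\frac12+a\sum_j\cos(\omega_jt)$. The data have the same law as under $g\equiv0$, so (16) is zero. ∎
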